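# Shaped Bit-Metric Decoding Loses at Most $m/e$ Bits, and This Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böcherer's achievable rate for shaped bit-metric decoding (BMD) is studied on arbitrary discrete memoryless channels with $m$ input bits and no input cost. Maximized over the input distribution, the rate is always within $m/e$ bits of capacity. Two examples show that this bound is tight. On the first channel, the rate is at most 2 bits for every input distribution, while the generalized mutual information (GMI) of the standard bit-metric is at least $m/e-3$. The second channel has capacity at least $2m/e-4$, but no code achieves more than $m/e+O(\log m)$ with any memoryless bit-metric and any $m$-bit labeling. For $m\to\infty$, the worst-case rate per bit-level is determined as a function of the capacity per bit-level. This is done for independent bit-levels, shaped BMD, the GMI, the LM rate, and the mismatch capacity of the best memoryless bit-metric.

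## I. Introduction

In bit-interleaved coded modulation [1], [2], each channel input carries a label $\boldsymbol B=(B_1,\dots,B_m)$ of $m$ bits, and a bit-metric decoder scores the bit-levels separately. Böcherer [3] proved that such a decoder achieves

$$
\mathsf R_{\rm BMD}(P)=\Big[\mathbb H(\boldsymbol B)-\sum_{i=1}^m\mathbb H(B_i|Y)\Big]^+ \tag{1}
$$

for every label distribution $P$, where $Y$ is the channel output. This extends the results of [4], [5] for independent bit-levels. He showed that (1) is at most the LM rate [6]. On the Gaussian channel, he observed that (1) is very close to the constellation-constrained capacity and larger than the shaped GMI [7], [8]. We ask how much can be gained over (1) on a general channel, by a better analysis, a better code, or a better metric.

Later work obtained (1) by optimizing the bit-metric in a layered shaping scheme [9], and showed that a symbol-wise metric can compensate the codebook mismatch of [3], see [10]. The loss of BMD has been studied for particular channels, e.g., in [11], [12]. Bounds on random coding rates do not limit what a mismatched decoder can do, because structured codes can beat the LM rate [13]. Converses that hold for all codes were found by Asadi Kangarshahi and Guillén i Fàbregas [14] and by Somekh-Baruch [15]. They concern one given metric and require an auxiliary channel adapted to it. We know of no earlier work that determines the worst-case loss of (1), or of the best bit-metric, for a given number $m$ of input bits.

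We show that both worst-case losses are $m/e$ bits, the first to within 5 bits and the second to within $O(\log m)$ bits. We also find the complete trade-off with capacity for large $m$, see Table I. When the capacity is at least $2m/e$, no code and no memoryless bit-metric has a better first-order guarantee than (1). Below $2m/e$, the shaped GMI has a strictly better guarantee, and that guarantee is optimal. Our main tool for the converse is a construction, based on Helly's theorem, that supplies an auxiliary channel for every bit-metric.

**Table I.** Worst-case rate divided by $m$, for $m\to\infty$ (Corollary 1).

| capacity divided by $m$ | 0.25 | $1/e$ | 0.5 | $2/e$ | 0.9 |
|---|---|---|---|---|---|
| independent bit-levels | 0 | 0 | 0 | 0 | 0 |
| shaped BMD rate (1) | 0 | 0 | 0.132 | 0.368 | 0.588 |
| shaped GMI, LM rate | 0.068 | 0.117 | 0.187 | 0.368 | 0.588 |
| best code and memoryless bit-metric | 0.068 | 0.117 | 0.187 | 0.368 | 0.588 |

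Sec. II contains the results and two short examples. Sec. III gives the guarantees that hold on every channel, and Sec. IV constructs channels that meet them. Conclusions follow in Sec. V, and the longer proofs are in the appendices.

## II. Main Results

A *channel* is a discrete memoryless channel $W$ with input alphabet $\{0,1\}^m$, $m\ge2$, a finite output alphabet, and no input cost. Its capacity is $\mathsf C$. We write $\log$ for $\log_2$, and all constants in $O(\cdot)$ are absolute.

A *memoryless bit-metric* is a function $q(y,\boldsymbol b)=\prod_i q_i(y,b_i)$ with $q_i\ge0$. It may depend on the channel in any way, but not on the block length. The decoder maximizes $\prod_{t=1}^n q(y_t,\boldsymbol b_t)$ over the codebook and breaks ties uniformly. The standard choice is $q_{\rm BMD}(y,\boldsymbol b)=\prod_iP_{Y|B_i}(y|b_i)$. For $s\ge0$ and a positive function $r$, let

$$
\mathsf R(P,s,r)=\mathbb E\log\frac{q_{\rm BMD}(Y,\boldsymbol B)^s\,r(\boldsymbol B)}{\sum_{\boldsymbol b\in\operatorname{supp}P}P(\boldsymbol b)\,q_{\rm BMD}(Y,\boldsymbol b)^s\,r(\boldsymbol b)} .
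$$

We compare five quantities.

- $\mathsf C_{\rm ind}$ is the maximum of (1) over product distributions.
- $\mathsf C_{\rm BMD}$ is the maximum of (1) over all distributions.
- $\mathsf C_{\rm sGMI}=\sup_{P,s}\mathsf R(P,s,1)$ is the best shaped GMI.
- $\mathsf C_{\rm LM}=\sup_{P,s,r}\mathsf R(P,s,r)$ is the best LM rate of $q_{\rm BMD}$.
- $\mathsf C_{\rm bit}$ is the supremum of the rates at which some sequence of codes has vanishing average error probability under some memoryless bit-metric.

By [3, Sec. III] and [5], [6], we have

$$
\mathsf C_{\rm ind}\le\min\{\mathsf C_{\rm BMD},\mathsf C_{\rm sGMI}\},\qquad
\max\{\mathsf C_{\rm BMD},\mathsf C_{\rm sGMI}\}\le\mathsf C_{\rm LM}\le\mathsf C_{\rm bit}\le\mathsf C. \tag{2}
$$

For $0\le R\le m$, define the increasing functions

$$
F(R)=R+R\ln\frac mR,\qquad
G(R)=R+\max_{R\le u\le m}u\ln\frac mu=\begin{cases}R+m/e,&R\le m/e\\ F(R),&R\ge m/e\end{cases}
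$$

with $0\ln(m/0)=0$.

**Theorem 1.** *Every channel satisfies $\mathsf C-\mathsf C_{\rm BMD}\le m/e$. For every $m$, there is a channel with $\mathsf C_{\rm BMD}\le2$ and $\mathsf C_{\rm sGMI}\ge m/e-3$.*

*Proof:* The bound follows from Lemma 1 in Sec. III. The channel is given in Sec. II-B. ∎

By (2), the largest possible gain of each of $\mathsf C_{\rm sGMI}$, $\mathsf C_{\rm LM}$, $\mathsf C_{\rm bit}$ and $\mathsf C$ over $\mathsf C_{\rm BMD}$ therefore lies between $m/e-5$ and $m/e$.

**Theorem 2.** *Every channel satisfies $\mathsf C\le G(\mathsf C_{\rm BMD})$. For all integers $1\le\rho\le m$, there is a channel with*

$$
\mathsf C\ge G(\rho)-5,\qquad \mathsf C_{\rm BMD}\le\rho+4\log(m+1)+18 .
$$

*Proof:* The bound is Lemma 1. For the channel, take $u=\max\{\rho,\lceil m/e\rceil\}$ in Sec. IV and use (4), (8) and Lemma 3. ∎

**Theorem 3.** *Every channel satisfies $\mathsf C\le F(\mathsf C_{\rm sGMI})+O(\sqrt m\log^2m)$. For all integers $1\le\rho\le m$, there is a channel $W$ with $\mathsf C\ge F(\rho)-4$ and the following property. For every $d\ge m$ and every mapper $\psi\colon\{0,1\}^d\to\{0,1\}^m$, the channel $W(y|\psi(\boldsymbol b))$ with $d$ bit-levels has*

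$$
\mathsf C_{\rm bit}\le\rho+7\log(d+1)+3 .
$$

*Proof:* The bound is Lemma 2. For the channel, take $u=\rho$ in Sec. IV and use (8) and Lemma 4. ∎

For $\rho=\lceil m/e\rceil$, the channel of Theorem 3 has $\mathsf C\ge2m/e-4$. With Theorem 1, we get

$$
\frac me-4\le\mathsf C_{\rm BMD}\le\mathsf C_{\rm bit}\le\frac me+7\log(m+1)+4 .
$$

On this channel, (1) loses asymptotically half of the capacity and is still optimal within $O(\log m)$ bits among all codes and memoryless bit-metrics. Recovering a fixed fraction of the loss with longer labels requires $2^{\Omega(m)}$ bit-levels.

**Corollary 1.** *Let $0<c<1$, and let $\varphi(c)\in(0,1)$ solve $\varphi+\varphi\ln(1/\varphi)=c$. With the infimum taken over channels with $m$ input bits, the limits*

$$
w_\bullet(c)=\lim_{m\to\infty}\frac1m\inf\{\mathsf C_\bullet:\ \mathsf C\ge cm\}
$$

*exist and are*

$$
w_{\rm ind}(c)=0,\qquad
w_{\rm BMD}(c)=\begin{cases}[c-1/e]^+,&c\le2/e\\ \varphi(c),&c\ge2/e,\end{cases}\qquad
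w_{\rm sGMI}(c)=w_{\rm LM}(c)=w_{\rm bit}(c)=\varphi(c).
$$

*Proof:* The functions $F(mx)/m$ and $G(mx)/m$ are continuous, strictly increasing, and independent of $m$. The lower bounds thus follow from (2) and the first parts of Theorems 2 and 3. For the upper bounds, take $\rho=\lceil xm\rceil$ in the second parts, where $x<1$ is any number above the claimed limit. The value of $w_{\rm ind}$ follows from Sec. II-A. ∎

We use two elementary facts repeatedly. Write $\tilde{\mathsf R}(P)$ for (1) without the clipping $[\cdot]^+$. It is non-positive when $Y$ is independent of $\boldsymbol B$. If $V$ is a function of $\boldsymbol B$, then $\mathbb H(B_i|Y)\ge\mathbb H(B_i|Y,V)$ gives

$$
\tilde{\mathsf R}(P)\le\mathbb H(V)+\sum_vP_V(v)\,\tilde{\mathsf R}(P_{\boldsymbol B|V=v}). \tag{3}
$$

Second, for integers $1\le u\le m$,

$$
u\sum_{i=u+1}^m\frac1i\ge u\ln\frac mu-1,\qquad\text{and}\qquad u\ln\frac mu\ge\frac me-1\ \text{ if }u=\lceil m/e\rceil. \tag{4}
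$$

The last inequality holds because $u\ln(m/u)$ has slope at least $-1$ on $(0,m]$.

### A. Dependence Can Be Worth Almost $m$ Bits

The example in [3, Sec. II-A] uses an infinite input cost to separate dependent from independent bit-levels. A nearly maximal separation is possible without costs.

Let $\mathcal S$ be a shortened Hamming code of length $m$ with $2^{m-\lceil\log(m+1)\rceil}$ words. Let $Y=\boldsymbol B$ if $\boldsymbol B\in\mathcal S$, and let $Y$ be an erasure $\bot$ otherwise. The uniform distribution on $\mathcal S$ gives $\mathsf C_{\rm BMD}\ge m-\lceil\log(m+1)\rceil$.

Now let $P$ be a product distribution, and let $\boldsymbol b^{(i)}$ be $\boldsymbol b$ with bit $i$ flipped. If $P(\boldsymbol b)>0$, then

$$
P(\boldsymbol b)\ln\frac1{P(\boldsymbol b)}\le P(\boldsymbol b)\sum_i\Big(\frac1{P_{B_i}(b_i)}-1\Big)=\sum_iP(\boldsymbol b^{(i)}).
$$

Distinct code words have distance at least three. The words $\boldsymbol b^{(i)}$ with $\boldsymbol b\in\mathcal S$ are therefore distinct and lie outside $\mathcal S$. With $x=\Pr[Y=\bot]$, the entropy of $Y$ is at most $x+x\ln(1/x)\le1$ nat. Hence $\mathsf C_{\rm ind}\le\log e$.

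### B. The GMI Can Exceed $\mathsf C_{\rm BMD}$ by $m/e-5$ Bits

Let $\sigma_1,\dots,\sigma_m$ be a uniformly random ordering of the bit-levels, and put $A_j=\{\sigma_1,\dots,\sigma_j\}$. An expression such as $\mathbb E\,\mathbb H(\boldsymbol B_{A_j})$ denotes the entropy for a fixed ordering, averaged over the orderings.

Let $u=\lceil m/e\rceil$ and $h=m-u$. For a binary $h\times m$ matrix $\Gamma$, let $\Gamma_A$ be the submatrix with columns in $A$. The kernel of a uniformly random binary $h\times h$ matrix contains on average $(2^h-1)2^{-h}<1$ non-zero vectors. We can therefore fix $\Gamma$ such that

$$
\mathbb E[\,j-\operatorname{rank}\Gamma_{A_j}]\le\mathbb E[\,h-\operatorname{rank}\Gamma_{A_h}]\le1,\qquad j\le h. \tag{5}
$$

Let $\mathcal S$ be the row space of $\Gamma$. Let $J$ be independent of the ordering, with $\Pr[J=j]=1/(m-j)$ for $0\le j<h$ and the remaining mass on $j=h$. This is possible because $\sum_{i=u+1}^m1/i\le\ln(m/u)\le1$. The channel draws $A=A_J$. It outputs $(A,\boldsymbol b_A)$ if $\boldsymbol b\in\mathcal S$, and $\bot$ otherwise.

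For every $P$ supported on $\mathcal S$, the chain rule gives

$$
\sum_i\mathbb H(B_i|Y)\ge\sum_{j=0}^{h-1}\frac1{m-j}\,\mathbb E\sum_{i\notin A_j}\mathbb H(B_i|\boldsymbol B_{A_j})
=\sum_{j=0}^{h-1}\mathbb E\,\mathbb H(B_{\sigma_{j+1}}|\boldsymbol B_{A_j})=\mathbb E\,\mathbb H(\boldsymbol B_{A_h}).
$$

At most $2^{h-\operatorname{rank}\Gamma_{A_h}}$ code words share a restriction to $A_h$. By (5), $\tilde{\mathsf R}(P)\le\mathbb E\,\mathbb H(\boldsymbol B|\boldsymbol B_{A_h})\le1$. For $P$ supported outside $\mathcal S$, we have $\tilde{\mathsf R}(P)\le0$. Applying (3) to the indicator of $\mathcal S$ gives $\mathsf C_{\rm BMD}\le2$.

Next let $P$ be uniform on $\mathcal S$. The posterior given $y$ is uniform on the affine space $\mathcal S_y$ of code words that agree with $y$. Each bit is constant or uniform on an affine space. It follows that $q_{\rm BMD}(y,\cdot)$ is a positive constant on $\mathcal S_y$, and it is zero on $\mathcal S\setminus\mathcal S_y$. By (5) and (4),

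$$
\mathsf R(P,1,1)=\mathbb E\log\frac{|\mathcal S|}{|\mathcal S_Y|}=\mathbb E\operatorname{rank}\Gamma_A\ge\mathbb EJ-1=u\sum_{i=u+1}^m\frac1i-1\ge\frac me-3 .
$$

## III. Guarantees for $\mathsf R_{\rm BMD}$ and the GMI

### A. Freezing Bit-Levels

The capacity-achieving distribution can be a poor choice in (1). We repair it by conditioning on the values of some bit-levels. The averaging below is the one behind the area theorem for EXIT functions [16]. Conditioning on random coordinates is also a known way to weaken dependence [17].

**Lemma 1.** *Every channel satisfies $\mathsf C\le G(\mathsf C_{\rm BMD})\le\mathsf C_{\rm BMD}+m/e$.*

*Proof:* Let $\boldsymbol B$ achieve capacity. Put $R=\mathsf C_{\rm BMD}$ and $u=m-\mathbb H(\boldsymbol B)+R\ge R$. If $u\ge m$, then $\mathsf C\le\mathbb H(\boldsymbol B)\le R$, so assume $u<m$.

For a set $A$ of bit-levels, each conditional distribution of $\boldsymbol B$ given $\boldsymbol B_A$ is an admissible input distribution. Averaging over the values of $\boldsymbol B_A$ gives

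$$
R\ge\mathbb H(\boldsymbol B|\boldsymbol B_A)-\sum_{i\notin A}\mathbb H(B_i|Y,\boldsymbol B_A). \tag{6}
$$

With the random ordering of Sec. II-B, let $a_j=\mathbb E\,\mathbb H(B_{\sigma_{m-j+1}}|Y,\boldsymbol B_{A_{m-j}})$. Averaging (6) over $A=A_{m-j}$ yields $R\ge\mathbb H(\boldsymbol B)-(m-j)-ja_j$. Thus $a_j\ge[1-u/j]^+$. By the chain rule,

$$
\mathbb H(\boldsymbol B|Y)=\sum_{j=1}^ma_j\ge\int_u^m\Big(1-\frac ut\Big)dt=m-u-u\ln\frac mu .
$$

Subtracting this from $\mathbb H(\boldsymbol B)=m-u+R$ gives $\mathsf C\le R+u\ln(m/u)\le G(R)$. ∎

**Remark 1.** If the uniform input achieves capacity, then all distributions used in the proof are products. The proof then applies with $R=u=\mathsf C_{\rm ind}$ and gives $\mathsf C\le F(\mathsf C_{\rm ind})$.

### B. Sparse Inputs and the GMI

For the GMI, we use a sparse random subset of the inputs and a small parameter $s$. Outputs that identify the input then contribute almost its full entropy, and the other outputs do little harm.

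**Lemma 2.** *Let $\delta=\sqrt m\log(2m^3)+2\log m+4$. Every channel satisfies*

$$
\mathsf C\le F(\mathsf C_{\rm sGMI})+\delta\ln m+3 .
$$

*Proof:* See Appendix B. ∎

## IV. The List Channel

Fix integers $1\le\rho\le u\le m$, put $h=m-u+\rho$, and let $\mathcal S\subseteq\{0,1\}^m$ have $2^h$ elements. The channel draws a state $\Lambda\in\{\rho,\dots,h\}$ with

$$
\Pr[\Lambda\ge\ell]=\frac u{u-\rho+\ell},\qquad \rho\le\ell\le h .
$$

Given $\Lambda=\ell$, it draws a list $L_0$ that contains each element of $\mathcal S$ independently with probability $2^{-\ell}$. Let $Q_\ell$ be the law of $L_0$. If the input $\boldsymbol x$ is in $\mathcal S$, the channel adds $\boldsymbol x$ to the list with probability $1-1/m$. Otherwise it leaves the list unchanged. The output $Y=(\Lambda,L)$ consists of the state and the final list. For $\boldsymbol x\in\mathcal S$, we have

$$
W(\ell,L|\boldsymbol x)=P_\Lambda(\ell)\,Q_\ell(L)\Big[\frac1m+\Big(1-\frac1m\Big)2^\ell\,\mathbb 1\{\boldsymbol x\in L\}\Big]. \tag{7}
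$$

All transition probabilities are positive.

Let the input $\boldsymbol X$ be uniform on $\mathcal S$. Condition on whether the input was added and use Jensen's inequality to get

$$
\mathbb H(\boldsymbol X|Y)\le1+\frac hm+\mathbb E\log(1+2^{h-\Lambda})\le3+h-\mathbb E\Lambda .
$$

Since $\mathbb E\Lambda=\rho+u\sum_{i=u+1}^m1/i$, it follows from (4) that

$$
\mathsf C\ge\rho+u\ln\frac mu-4 . \tag{8}
$$

**Lemma 3.** *The set $\mathcal S$ can be chosen such that $\mathsf C_{\rm BMD}\le\rho+4\log(m+1)+18$.*

*Proof:* See Appendix C. ∎

**Lemma 4.** *Let $u=\rho$, so that $\mathcal S=\{0,1\}^m$. For every $d\ge m$ and every $\psi\colon\{0,1\}^d\to\{0,1\}^m$, the channel $W(y|\psi(\boldsymbol b))$ has $\mathsf C_{\rm bit}\le\rho+7\log(d+1)+3$.*

*Proof:* See Appendix D. ∎

**Remark 2.** The idea behind Lemma 4 is as follows. Suppose the transmitter uses $2^k$ inputs. If $\Lambda$ is well above $k$, the list identifies the input. If $\Lambda$ is well below $k$, the list still carries about $\Lambda$ bits, but almost nothing about any single bit-level. This suggests the rate $k\Pr[\Lambda\ge k]$, which equals $\rho$ for all $\rho\le k\le m$. The law of $\Lambda$ is the equal-revenue distribution of monopoly pricing, where the constant $1/e$ also arises [18].

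## V. Conclusions

On discrete memoryless channels with $m$ input bits and no input cost, the optimized rate (1) can be improved by at most $m/e$ bits. On some channels, the GMI of the standard bit-metric realizes all but 5 bits of this. On others, the gap to capacity is $m/e-O(\log m)$, and no code with a memoryless bit-metric gains more than $O(\log m)$.

The extremal channels are artificial and have large alphabets, so they do not bear on the small gaps reported in [3] for the Gaussian channel. The definition of BMD in [3] also admits metrics with memory, such as a typicality test. Theorems 1 and 2 do not depend on this distinction, but the converse in Theorem 3 is proved only for memoryless metrics. It remains open whether that converse extends to typicality decoders with arbitrary codes.

## Appendix A: Auxiliary Receivers and Barycenters

The first lemma is a special case of Somekh-Baruch's bound [15, Theorem 1 and Proposition 1]. We include a short proof by the fourth moment method [19].

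**Lemma 5 (Auxiliary Receiver).** *Consider a channel with $d$ bit-levels and a strictly positive memoryless bit-metric $q$. Define $\lambda(y)\in\mathbb R^d$ by $\lambda_i(y)=\ln[q_i(y,1)/q_i(y,0)]$. Extend the channel by a second finite output $Z$. Suppose there is a function $\zeta$ with*

$$
\mathbb E[\lambda(Y)\,|\,\boldsymbol B=\boldsymbol b,Z=z]=\zeta(z)\quad\text{whenever }P_{Z|\boldsymbol B}(z|\boldsymbol b)>0. \tag{9}
$$

*Then no rate above $\max_P\mathbb I(\boldsymbol B;Z)$ is achievable with $q$.*

*Proof:* Consider codes of rate at least $R>\max_P\mathbb I(\boldsymbol B;Z)$. A receiver that sees $z^n$ can look for a unique maximizer of $\sum_t\langle\zeta(z_t),\boldsymbol b_t\rangle$. By Fano's inequality, it fails with probability at least some $\alpha>0$ for all large $n$.

Condition on a message and a sequence $z^n$ for which it fails. Let $\boldsymbol b^n$ be the transmitted word, and let $\tilde{\boldsymbol b}^n$ be the word of another message whose score is at least as large. The difference of their logarithmic $q$-metrics is

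$$
D=\sum_t\langle\lambda(Y_t),\tilde{\boldsymbol b}_t-\boldsymbol b_t\rangle .
$$

The terms are conditionally independent, and $\mathbb ED\ge0$ by (9).

The law of term $t$ is determined by $(\boldsymbol b_t,\tilde{\boldsymbol b}_t,z_t)$, so only finitely many laws occur. Hence there is a $\kappa\ge3$, independent of $n$ and of the code, such that every centered term $\xi$ has $\mathbb E\xi^4\le\kappa(\mathbb E\xi^2)^2$. By independence, $U=D-\mathbb ED$ satisfies the same inequality.

If $U$ is not identically zero, scale it so that $\mathbb EU^2=1$. Hölder's inequality gives $\mathbb E|U|\ge\kappa^{-1/2}$, and the Cauchy–Schwarz inequality gives $\frac12\mathbb E|U|=\mathbb E[U^+]\le\Pr[U>0]^{1/2}$. In all cases, $\Pr[D\ge0]\ge1/(4\kappa)$. When $D\ge0$, the $q$-decoder errs with probability at least $1/2$. Its overall error probability is thus at least $\alpha/(8\kappa)$. ∎

The second lemma turns approximate agreement of distributions into exact agreement of means, after a small mass is discarded. It needs no bound on the support, which matters because metric values can be arbitrarily large. The proof adapts the Helly argument for the centerpoint theorem [20, Ch. 1]. The sets of barycenters in it are the zonoid trimmed regions of [21].

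**Lemma 6 (Common Barycenter).** *Let $\nu$ be a finitely supported distribution on $\mathbb R^d$, let $\epsilon>0$, and suppose $\eta=(d+1)\epsilon<1$. There is a point $\zeta\in\mathbb R^d$ with the following property. If a finitely supported distribution $\nu'$ satisfies*

$$
\nu'(\mathcal H)\ge\nu(\mathcal H)-\epsilon\quad\text{for all closed half-spaces }\mathcal H, \tag{10}
$$

*then some measure $0\le\mu\le\nu'$ has mass $1-\eta$ and barycenter $\zeta$.*

*Proof:* For $a\in\mathbb R^d$ and $0<t\le1$, let $f_a(t)=\max\{c:\nu(\langle a,v\rangle\ge c)\ge t\}$. Assigning mass greedily shows that

$$
\max\Big\{\int\langle a,v\rangle\,d\mu:\ 0\le\mu\le\nu,\ \mu(\mathbb R^d)=\alpha\Big\}=\int_0^\alpha f_a(t)\,dt. \tag{11}
$$

Let $\mathcal K_a$ be the compact convex set of points $z$ in the convex hull of $\operatorname{supp}\nu$ for which

$$
(1-\eta)\langle a,z\rangle\le\int_\epsilon^{1-\eta+\epsilon}f_a(t)\,dt .
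$$

Take any $a_0,\dots,a_d$, and let $\nu_j$ attain (11) for $a=a_j$ and $\alpha=\epsilon$. The measure $\nu-\max_j\nu_j$ is non-negative and has mass at least $1-\eta$. Scale it down to a measure $\mu$ of mass $1-\eta$. Then $\mu+\nu_j\le\nu$, so (11) with $\alpha=1-\eta+\epsilon$ shows that the barycenter of $\mu$ lies in $\mathcal K_{a_j}$ for every $j$. Thus any $d+1$ of the sets $\mathcal K_a$ intersect. By Helly's theorem, all of them contain a common point $\zeta$.

Now let $\nu'$ satisfy (10), and define $f'_a$ from $\nu'$ in the same way. Then $f'_a(t)\ge f_a(t+\epsilon)$ for $t\le1-\epsilon$. The barycenters of the measures $0\le\mu\le\nu'$ of mass $1-\eta$ form a compact convex set. By (11), its support function at $a$ is

$$
\frac1{1-\eta}\int_0^{1-\eta}f'_a(t)\,dt\ge\frac1{1-\eta}\int_\epsilon^{1-\eta+\epsilon}f_a(t)\,dt\ge\langle a,\zeta\rangle .
$$

Since this holds for all $a$, the set contains $\zeta$. ∎

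## Appendix B: Proof of Lemma 2

Let $P^*$ achieve capacity, with output distribution $P_Y^*$. Let $\imath=\log[W(Y|\boldsymbol B)/P_Y^*(Y)]$ and $\theta(\gamma)=\Pr[\imath\ge\gamma]$ under $P^*$. We first show that

$$
\gamma\,\theta(\gamma)\le\mathsf C_{\rm sGMI}+\delta,\qquad 0<\gamma\le m. \tag{12}
$$

Write $\theta=\theta(\gamma)$. We may assume $\theta\ge3/m$, since otherwise $\gamma\theta\le3$.

*Input Construction:* Put $s=1/\sqrt m$, $t=\sqrt m\log m$ and $M=\lceil2^{\gamma-t}/m\rceil$. As in Shannon's threshold bound [22], draw $\boldsymbol b(1),\dots,\boldsymbol b(M)$ independently from $P^*$. Define

$$
\mathcal D_j=\Big\{y:\ W(y|\boldsymbol b(j))\ge2^t\sum_{k\ne j}W(y|\boldsymbol b(k))\Big\},\qquad\theta_j=W(\mathcal D_j|\boldsymbol b(j)).
$$

Given a pair $(\boldsymbol b(j),y)$ with $\imath\ge\gamma$, the sum has mean $(M-1)P_Y^*(y)\le2^{-t}W(y|\boldsymbol b(j))/m$. Markov's inequality gives $\mathbb E\theta_j\ge\theta-1/m$. Fix a realization with $\sum_j\theta_j\ge(\theta-1/m)M$.

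Delete all indices with $\theta_j=0$. The remaining words are distinct, because $2^t>1$. Next, as long as some value of some bit-level is taken by at least one but fewer than $M/(2m^2)$ remaining words, delete these words. This happens at most $2m$ times and removes at most $M/m$ words. The final set $\mathcal T$ satisfies

$$
M\ge|\mathcal T|\ge\sum_{\text{remaining }j}\theta_j\ge(\theta-2/m)M\ge M/m .
$$

Let $P$ be uniform on $\mathcal T$. Then $P_{B_i}(b_i)\ge1/(2m^2)$ for all $\boldsymbol b\in\mathcal T$. Let $\mathcal G$ be the event that $Y$ lies in the set $\mathcal D_j$ of the transmitted word. Its probability is at least $\theta-2/m$.

*Analysis:* Let $\Sigma(y)=\sum_{\boldsymbol b}P(\boldsymbol b)\prod_iP_{B_i|Y}(b_i|y)^s$, which is at most one. By Bayes' rule,

$$
\begin{aligned}
\mathsf R(P,s,1)&=s\sum_i\mathbb I(B_i;Y)-\mathbb E\log\sum_{\boldsymbol b\in\mathcal T}P(\boldsymbol b)\prod_i\Big(\frac{P_{B_i|Y}(b_i|Y)}{P_{B_i}(b_i)}\Big)^s\\
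&\ge-\mathbb E\log\Sigma(Y)-sm\log(2m^2).
\end{aligned}
$$

On $\mathcal G$, the words other than $\boldsymbol B$ have total posterior probability at most $2^{-t}$. Hence $P_{B_i|Y}(1-B_i|Y)^s\le2^{-st}=1/m$ for every $i$, and

$$
\Sigma(Y)\le\frac{(1+1/m)^m}{|\mathcal T|}\le\frac e{|\mathcal T|} .
$$

Since $\log|\mathcal T|\ge\gamma-t-2\log m$, we obtain

$$
\mathsf R(P,s,1)\ge(\theta-2/m)(\gamma-t-2\log m-2)-\sqrt m\log(2m^2)\ge\gamma\theta-\delta .
$$

This proves (12).

Finally, $\imath\le-\log P^*(\boldsymbol B)$ implies $\theta(\gamma)\le2^{m-\gamma}$. Therefore

$$
\begin{aligned}
\mathsf C\le\int_0^\infty\theta(\gamma)\,d\gamma
&\le\int_0^m\min\Big\{1,\frac{\mathsf C_{\rm sGMI}}\gamma\Big\}d\gamma+\int_0^m\min\Big\{1,\frac\delta\gamma\Big\}d\gamma+\log e\\
&\le F(\mathsf C_{\rm sGMI})+\delta\ln m+3 .
\end{aligned}
$$

∎

## Appendix C: Proof of Lemma 3

*Choice of $\mathcal S$:* Let $\Pi$ be the set of product distributions $\pi$ on $\{0,1\}^m$ with $(m+2)\pi_i(1)\in\{1,\dots,m+1\}$ for all $i$. We choose $\mathcal S$ such that

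$$
|\{\boldsymbol b\in\mathcal S:\pi(\boldsymbol b)\ge2^{-\tau}\}|\le6\cdot2^{\tau-m+h}+2m^2\quad\text{for all }\pi\in\Pi,\ \tau\in\{1,\dots,m\}. \tag{13}
$$

To see that this is possible, draw $\mathcal S$ uniformly among the sets of size $2^h$. At most $2^\tau$ words have $\pi(\boldsymbol b)\ge2^{-\tau}$. The probability that $\mathcal S$ contains at least $N$ of them is at most

$$
\binom{2^\tau}N2^{-(m-m+ m-h)N}=\binom{2^\tau}N2^{(h-m)N}\le\Big(\frac{e\,2^{\tau-m+h}}N\Big)^N .
$$

If $N$ exceeds the right side of (13), this is below $2^{-2m^2}$. There are only $m(m+1)^m<2^{2m^2}$ pairs $(\pi,\tau)$, so a suitable $\mathcal S$ exists.

*Flat Distributions:* Let $P$ have support $\mathcal T\subseteq\mathcal S$, and suppose its positive values are within a factor of two of each other. Put $k=\lfloor\log|\mathcal T|\rfloor-1$ and $g=\lceil\log m\rceil$. Then $\max P\le2^{-k}$, $\mathbb H(\boldsymbol B)\le k+2$ and $k<h$. We claim that

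$$
\tilde{\mathsf R}(P)\le\rho+3g+13. \tag{14}
$$

This is clear if $k\le\rho+3g$. Otherwise, let $\tau=m-h+k-g=u-\rho+k-g$, so that $u\le\tau\le m$.

We first show that the marginal entropies are large. Define $\pi\in\Pi$ by $\pi_i(1)=(\lfloor mP_{B_i}(1)\rfloor+1)/(m+2)$. Then $\pi_i(b)\ge\frac m{m+2}P_{B_i}(b)$ for both values of $b$, which gives

$$
\mathbb E[-\log\pi(\boldsymbol B)]\le\sum_i\mathbb H(B_i)+3 .
$$

By (13), $\Pr[\pi(\boldsymbol B)\ge2^{-\tau}]\le6\cdot2^{-g}+2m^22^{-k}\le8/m$. Thus $\mathbb E[-\log\pi(\boldsymbol B)]\ge\tau-8$, and

$$
\sum_i\mathbb H(B_i)\ge\tau-11. \tag{15}
$$

We next show that a long list reveals little about each bit. By (7), the law of $L$ given $\Lambda=\ell$ and $B_i=b$ has density

$$
1+\Big(1-\frac1m\Big)\sum_{\boldsymbol x}P(\boldsymbol x|B_i=b)\big(2^\ell\,\mathbb 1\{\boldsymbol x\in L\}-1\big)
$$

with respect to $Q_\ell$. Under $Q_\ell$, the summands are independent and centered. The $\chi^2$-divergence from $Q_\ell$ is therefore at most

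$$
2^\ell\sum_{\boldsymbol x}P(\boldsymbol x|B_i=b)^2\le\frac{2^{\ell-k}}{P_{B_i}(b)} .
$$

Relative entropy is at most $\chi^2\log e$, and mutual information is at most the average relative entropy from $Q_\ell$. For $\ell<k-g$, we get

$$
\mathbb I(B_i;L|\Lambda=\ell)\le2^{\ell-k+1}\log e\le2/m .
$$

The event $\Lambda<k-g$ has probability $1-u/\tau$. With (15),

$$
\sum_i\mathbb H(B_i|Y)\ge\Big(1-\frac u\tau\Big)(\tau-13)\ge\tau-u-13=k-g-\rho-13 .
$$

Hence $\tilde{\mathsf R}(P)\le\rho+g+15$, which implies (14).

*General Distributions:* Partition the support of $P$ into at most $2m+2$ classes.

- The words outside $\mathcal S$ form one class. Its conditional distribution has $\tilde{\mathsf R}\le0$.
- The words in $\mathcal S$ with $P(\boldsymbol b)\le2^{-2m}$ form one class. It has probability at most $2^{-m}$ and contributes at most $m2^{-m}\le1$ to the sum in (3).
- The other words are grouped by $\lfloor-\log P(\boldsymbol b)\rfloor$. Each of these conditional distributions satisfies (14).

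By (3), $\tilde{\mathsf R}(P)\le\log(2m+2)+1+\rho+3g+13\le\rho+4\log(m+1)+18$. ∎

## Appendix D: Proof of Lemma 4

Fix $\psi$ and a memoryless bit-metric $q$ with $d$ bit-levels. We construct an output $Z$ that satisfies (9) and has small capacity. Recall that $\Pr[\Lambda\ge\ell]=\rho/\ell$ for $\rho\le\ell\le m$.

*Zeros of the Metric:* Call a label $\boldsymbol b$ bad if $q(y,\boldsymbol b)=0$ for some $y$. Let $w>0$ be the smallest transition probability. A transmitted word that contains a bad label receives metric zero with probability at least $w$, so its error probability is at least $w/2$.

In a code sequence with positive rate and vanishing error probability, the fraction of such words therefore tends to zero. Deleting them preserves the asymptotic rate and the vanishing error probability. We can then replace all zeros of the $q_i$ by ones without changing the metric of any remaining word. We may thus assume $q>0$, and we define $\lambda$ as in Lemma 5.

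*Exceptional Inputs:* Put $\epsilon=1/(m(d+1))$. Let $\nu_\ell$ be the law of $\lambda(\ell,L)$ under $Q_\ell$. Let $\nu_{\ell,\boldsymbol x}$ be its law when the state is $\ell$ and the input of $W$ is $\boldsymbol x$. Let $\mathcal E_\ell$ be the set of inputs $\boldsymbol x$ for which some closed half-space $\mathcal H_{\boldsymbol x}$ has

$$
\nu_{\ell,\boldsymbol x}(\mathcal H_{\boldsymbol x})<\nu_\ell(\mathcal H_{\boldsymbol x})-\epsilon .
$$

We claim that

$$
|\mathcal E_\ell|\le2^{\ell+1}(d+1)^6. \tag{16}
$$

Let $N=|\mathcal E_\ell|\ge1$, $p=2^{-\ell}$ and $\xi_{\boldsymbol x}=\mathbb 1\{\boldsymbol x\in L\}$, and take expectations under $Q_\ell$. By (7), each $\boldsymbol x\in\mathcal E_\ell$ satisfies

$$
\mathbb E\big[(p-\xi_{\boldsymbol x})\,\mathbb 1\{\lambda(\ell,L)\in\mathcal H_{\boldsymbol x}\}\big]>p\epsilon .
$$

Let $\mathcal F$ be the family of sets $\{\boldsymbol x\in\mathcal E_\ell:v\in\mathcal H_{\boldsymbol x}\}$ with $v\in\mathbb R^d$. Summing over $\boldsymbol x$ gives

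$$
Np\epsilon<\mathbb E\max_{\mathcal A\in\mathcal F}\sum_{\boldsymbol x\in\mathcal A}(p-\xi_{\boldsymbol x}). \tag{17}
$$

The members of $\mathcal F$ are non-negativity sets of functions on $\mathcal E_\ell$ from a vector space of dimension at most $d+1$. Such a family has VC dimension at most $d+1$ [23], so $|\mathcal F|\le(N+1)^{d+1}$ by Sauer's lemma [20, Ch. 10]. Since $N\le2^m$, we have $\ln|\mathcal F|\le m(d+1)$.

For $\beta>0$,

$$
\mathbb E\,e^{\beta(p-\xi_{\boldsymbol x})}\le e^{p(\beta+e^{-\beta}-1)}\le e^{p\beta^2/2}.
$$

By independence and Jensen's inequality, the right side of (17) is at most $\beta^{-1}\ln|\mathcal F|+Np\beta/2$. Optimizing over $\beta$ gives $Np\epsilon<\sqrt{2Npm(d+1)}$. Thus $N<2^{\ell+1}m^3(d+1)^3$, which proves (16).

*The Auxiliary Output:* Apply Lemma 6 to $\nu_\ell$, with $\eta=1/m$. It yields a point $\zeta_\ell$ and, for every $\boldsymbol x\notin\mathcal E_\ell$, a measure $\mu_{\ell,\boldsymbol x}\le\nu_{\ell,\boldsymbol x}$ with mass $1-1/m$ and barycenter $\zeta_\ell$. Given $\boldsymbol x=\psi(\boldsymbol b)$ and $y=(\ell,L)$, generate $Z$ as follows.

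- If $\boldsymbol x\in\mathcal E_\ell$, let $Z=(\ell,\boldsymbol x)$.
- If $\boldsymbol x\notin\mathcal E_\ell$, let $Z=(\ell,\bot)$ with probability $\mu_{\ell,\boldsymbol x}(\{\lambda(y)\})/\nu_{\ell,\boldsymbol x}(\{\lambda(y)\})$, and let $Z=(\ell,\boldsymbol x)$ otherwise.

Given $\boldsymbol b$ and $Z=(\ell,\bot)$, the mean of $\lambda(Y)$ is $\zeta_\ell$. Given $\boldsymbol b$ and $Z=(\ell,\boldsymbol x)$, the law of $Y$ depends on $\boldsymbol b$ only through $\boldsymbol x$, which is part of $Z$. Thus (9) holds.

*Capacity of the Auxiliary Channel:* Let $k(\boldsymbol x)$ be the smallest $\ell$ with $\boldsymbol x\in\mathcal E_\ell$, or $\infty$ if there is none. For an arbitrary input distribution, put $K=k(\psi(\boldsymbol B))$. This variable takes at most $m+1$ values. Since $\Lambda$ is independent of $\boldsymbol B$,

$$
\mathbb I(\boldsymbol B;Z)\le\mathbb H(Z|\Lambda)\le\log(m+1)+\max_k\mathbb H(Z|\Lambda,K=k).
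$$

Given $K=k<\infty$, the output $Z$ reveals $\psi(\boldsymbol B)$ with probability at most $\Pr[\Lambda\ge k]+1/m=\rho/k+1/m$. The revealed value lies in $\mathcal E_k$. By (16) and $|\mathcal E_k|\le2^m$,

$$
\mathbb H(Z|\Lambda,K=k)\le1+\frac\rho k\big(k+1+6\log(d+1)\big)+\frac1m\cdot m\le\rho+6\log(d+1)+3,
$$

where we used $k\ge\rho$. Given $K=\infty$, the input is revealed with probability $1/m$, and the entropy is at most 2. Hence $\mathbb I(\boldsymbol B;Z)\le\rho+7\log(d+1)+3$ for every input distribution. Lemma 5 completes the proof. ∎

## References

[1] E. Zehavi, "8-PSK trellis codes for a Rayleigh channel," *IEEE Trans. Commun.*, vol. 40, no. 5, 1992.

[2] G. Caire, G. Taricco, and E. Biglieri, "Bit-interleaved coded modulation," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, 1998.

[3] G. Böcherer, "Achievable rates for shaped bit-metric decoding," arXiv:1410.8075.

[4] A. Martinez, A. Guillén i Fàbregas, G. Caire, and F. Willems, "Bit-interleaved coded modulation revisited: A mismatched decoding perspective," *IEEE Trans. Inf. Theory*, vol. 55, no. 6, 2009.

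[5] A. Guillén i Fàbregas and A. Martinez, "Bit-interleaved coded modulation with shaping," in *Proc. IEEE Inf. Theory Workshop*, 2010.

[6] A. Ganti, A. Lapidoth, and E. Telatar, "Mismatched decoding revisited: General alphabets, channels with memory, and the wide-band limit," *IEEE Trans. Inf. Theory*, vol. 46, no. 7, 2000.

[7] G. Kaplan and S. Shamai, "Information rates and error exponents of compound channels with application to antipodal signaling in a fading environment," *AEÜ*, vol. 47, no. 4, 1993.

[8] L. Peng, "Fundamentals of bit-interleaved coded modulation and reliable source transmission," Ph.D. dissertation, University of Cambridge, 2012.

[9] G. Böcherer, "Achievable rates for probabilistic shaping," arXiv:1707.01134.

[10] N. Merhav and G. Böcherer, "Codebook mismatch can be fully compensated by mismatched decoding," arXiv:2206.10123.

[11] E. Agrell and A. Alvarado, "On the BICM capacity," arXiv:1001.4521.

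[12] C. Studer, "Mitigating the BICM loss in MIMO receivers with correlation-informed logits," arXiv:2611.12223.

[13] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, "Information-theoretic foundations of mismatched decoding," arXiv:2003.11694.

[14] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," arXiv:2004.01785.

[15] A. Somekh-Baruch, "Upper bounds on the mismatched reliability function and capacity using a genie receiver," arXiv:2203.08524.

[16] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

[18] D. Bergemann and K. Schlag, "Pricing without priors," *J. Eur. Econ. Assoc.*, vol. 6, 2008.

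[19] B. Berger, "The fourth moment method," *SIAM J. Comput.*, vol. 26, no. 4, 1997.

[20] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[21] G. Koshevoy and K. Mosler, "Zonoid trimming for multivariate distributions," *Ann. Statist.*, vol. 25, no. 5, 1997.

[22] C. E. Shannon, "Certain results in coding theory for noisy channels," *Inf. Control*, vol. 1, no. 1, 1957.

[23] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, vol. 6, no. 6, 1978.
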